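\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bet}{\boldsymbol{\lambda}}
\newcommand{\cash}{\mathbf{c}}
\newcommand{\simplex}{\triangle_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\CO}{\mathrm{CO96}}
\newcommand{\UP}{\mathrm{UP}}
\newcommand{\SPRUCE}{\texttt{SPRUCE}}

\title{Multi-Armed Log-Optimality by a Last-Pull Argument}
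\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandoval, Waudby-Smith, and Jordan showed that their algorithm \SPRUCE{}, which
tests a global null while sampling one arm at a time, gathers evidence at the
same exponential rate as an oracle that knows the best arm and the best bet. We
give a short proof of their theorem. Up to a bonus, the index of an arm is its
log-wealth per pull. Reading the index at each arm's most recent pull therefore
turns optimism about one arm into a pathwise lower bound on the wealth of all of
them. Optimism and the matching converse both follow from the fact that a sum
with bounded increments and negative drift is bounded above. The proof needs no
confidence intervals, suboptimality gaps, bounds on the number of pulls, or
numeraire portfolios. With one additional Chernoff bound, the same argument
gives their theorem on the expected rejection time.
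\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a trial can give each new patient one of several doses of a drug,
and that its purpose is to show that some dose works. The statistician bets
against the hypothesis that none does, and reports her wealth as evidence. She
has to learn both which dose to give and how to bet on the outcome. Sandoval,
Waudby-Smith, and Jordan \cite{SWJ} proved that this learning is free to first
order: the wealth produced by their algorithm \SPRUCE{} grows at the best rate
available from any arm and any portfolio \cite[Theorem 3.7]{SWJ}.

Their proof shows that bad arms are rarely pulled. It establishes
sub-exponential tails for the optimal log-increments, builds two-sided
confidence intervals for each arm's growth rate, and bounds the expected number
of suboptimal pulls \cite[Lemma 5.1, Proposition 5.2, Theorem 5.3]{SWJ}. Further
concentration inequalities and numeraire supermartingales then convert pulls
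into wealth \cite[Lemma 3.8, Appendix B]{SWJ}.

These steps can be skipped, because the index that \SPRUCE{} maximizes is
computed from the very wealth we wish to bound. When an arm is pulled, its index
is at least that of the best arm. Its own log-wealth per pull is therefore
nearly optimal, up to its exploration bonus. This holds for good and bad arms
alike, and the bonuses cost only $o(n)$ in total. The rest of the paper is
arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:prelim} sets out the model and the algorithm, and
  discusses earlier work.
\item Section~\ref{sec:logopt} states the last-pull inequality and the
  log-optimality theorem (Theorem~\ref{thm:main}). The entire proof is in
  Appendices~\ref{proof:last}--\ref{proof:main}.
\item Section~\ref{sec:time} recovers the matching bounds on the expected
  rejection time \cite[Proposition 4.1, Theorem 4.2]{SWJ}.
\item Section~\ref{sec:ingredient} gives the one tail bound that the rejection
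  time requires. Theorem~\ref{thm:main} does not depend on it.
\end{enumerate}

\paragraph{Notation.} The arms are $\mathcal A=\{1,\dots,K\}$, and $\simplex$
is the set of probability vectors in $\mathbb R^{d+1}$, called portfolios. We
fix an arbitrary distribution $\Q$ in the alternative $\mathcal Q$. The symbols
$\PP$ and $\E$ and the words ``almost surely'' refer to $\Q$. We set
$\log0=-\infty$ and $1/0=\infty$.

\section{Preliminaries}\label{sec:prelim}

We recall the model (Section~\ref{sec:model}) and the algorithm
(Section~\ref{sec:spruce}) of \cite{SWJ}, and then describe where the ideas in
our proof come from.

\subsection{The multi-armed model and the comparator class}\label{sec:model}

In round $n$, each arm $a$ generates a vector $\bE_n(a)$ of $d+1$ $e$-values for
a global null $\mathcal P$. The statistician picks an arm $A_n$ and sees only
$\bE_n(A_n)$. The filtration $(\cH_n)_{n\ge0}$ records the outcomes of all arms,
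observed or not. A sequence is \emph{predictable} if its $n$th term is
$\cH_{n-1}$-measurable. The null plays no role in the optimality proofs, so we
state only the part of \cite[Assumption 1]{SWJ} that concerns $\Q$.

\begin{assumption}\label{ass}
For each arm $a$, the vectors $\bE_n(a)$, $n\ge1$, are identically distributed,
and $\bE_n(a)$ is $\cH_n$-measurable and independent of $\cH_{n-1}$. There are a
constant $b>1$ and a ``cash'' portfolio $\cash\in\simplex$ such that
$\bE_n(a)\in[0,b]^{d+1}$ and $\cash^\top\bE_n(a)=1$ almost surely, for all $n$
and $a$.
\end{assumption}

Assumption~\ref{ass} is in force throughout, and we discard the null set on
which its last sentence fails. The arms may depend on one another within a
round. Define the log-increments and the optimal growth rate by
\[
  \ell_n(a,\bet)=\log\big(\bet^\top\bE_n(a)\big),\qquad
  g=\max_{(a,\bet)\in\mathcal A\times\simplex}\E[\ell_1(a,\bet)]\in[0,\log b].
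\]
The maximum is attained, since Fatou's lemma makes the expectation upper
semicontinuous in $\bet$. Let $(a_\Q,\bet_\Q)$ be any maximizer. The oracle's
wealth is $W_n^\star=\prod_{i=1}^n\bet_\Q^\top\bE_i(a_\Q)$.

\begin{definition}[The comparator class {\cite[Definition 2.9]{SWJ}}]
\label{def:class}
A nonnegative adapted process $W'$ belongs to $\cW$ if there are predictable
arms $A'_n$ and predictable portfolios $\bet_n$ such that, almost surely,
$\log W'_n\le\sum_{i=1}^n\ell_i(A'_i,\bet_i)$ for all $n$.
\end{definition}

Conditioning on $\cH_{n-1}$ fixes a predictable arm and portfolio and does not
change the law of any $\bE_n(a)$. So for all predictable $A'_n$ and $\bet_n$,
\begin{equation}\label{eq:mean}
  \E[\ell_n(A'_n,\bet_n)\mid\cH_{n-1}]\le g .
\end{equation}

\subsection{The algorithm and its two e-processes}\label{sec:spruce}

Let $N_a(n)$ be the number of pulls of arm $a$ in rounds $1,\dots,n$, and let
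\[
  L_a(n)=\max_{\bet\in\simplex}\sum_{i\le n:\,A_i=a}\ell_i(a,\bet)
\]
be the arm's best log-wealth in hindsight. The choice $\bet=\cash$ shows that
$L_a(n)\ge0$. For parameters $\gamma>2$ and $\zeta>0$, put
\[
  R_s=\tfrac d2\log(s+1)+\log2,\qquad
  B(t,s)=\sqrt{8b\gamma s\log(\zeta t+1)}+4\gamma\log(\zeta t+1)+R_s .
\]
\SPRUCE{} \cite[Algorithm 2]{SWJ} pulls each arm once. In each round $t>K$ it
pulls an arm that maximizes
\begin{equation}\label{eq:index}
  \UCB_a(t)=\frac{L_a(t-1)+B(t,N_a(t-1))}{N_a(t-1)},
\end{equation}
with ties broken by any predictable rule. For log-optimality we will use only
these properties of the bonus:
\begin{equation}\label{eq:bonus}
  B\ge0\text{ is nondecreasing in each argument},\qquad
  B(t,1)\to\infty,\qquad B(n,n)=o(n).
\end{equation}

The algorithm reports one of the two processes
\[
  W_n^{\CO}=\prod_{a=1}^K e^{L_a(n)-R_{N_a(n)}},\qquad
  W_n^{\UP}=\prod_{a=1}^K\int_{\simplex}
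     \prod_{i\le n:\,A_i=a}\bet^\top\bE_i(a)\,\mathrm dF(\bet),
\]
where $F$ is the Dirichlet$(1/2,\dots,1/2)$ distribution. The second is the
wealth from running a universal portfolio on each arm. Indeed,
$W_n^\UP/W_{n-1}^\UP=\bet_n^\top\bE_n(A_n)$, where $\bet_n$ is the mean of $F$
reweighted by past wealth on arm $A_n$, which is predictable. The penalty $R_s$
comes from the inequality of Cover and Ordentlich \cite[Theorem 2]{CO}: for all
$x_1,\dots,x_s\in[0,\infty)^{d+1}$,
\[
  \int_{\simplex}\prod_{i=1}^s\bet^\top x_i\,\mathrm dF(\bet)\ \ge\
  e^{-R_s}\max_{\bet\in\simplex}\prod_{i=1}^s\bet^\top x_i .
\]
Applying it to each arm gives
\begin{equation}\label{eq:sandwich}
  W_n^\CO\le W_n^\UP\ \text{ for all }n,\qquad\text{and so}\qquad
  W^\CO,W^\UP\in\cW .
\end{equation}
This single-arm inequality, which \cite{SWJ} also uses, is the only result we
quote beyond textbook probability.

\begin{remark}[On conventions]
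We have made explicit three conventions that are used in the proofs of
\cite{SWJ}. The index in round $t$ depends on rounds up to $t-1$. The vector
$\bE_n(a)$ is independent of $\cH_{n-1}$. Comparators bet on the same $e$-values
as \SPRUCE{}, and the bound in Definition~\ref{def:class} holds under $\Q$.
\end{remark}

Two lines of work on bandits are close to our argument.

\begin{remark}[On the related work of Abbasi-Yadkori, Pacchiano, and Phan
\cite{APP}]
Examining an arm at the last time it was played is a familiar device. The
closest use we know is in regret balancing \cite{APP}, where the realized reward
of each base learner is compared, at its last play, with an optimistic estimate
of the optimal reward. Proposition~\ref{prop:last} adapts this idea to the rule
\eqref{eq:index}. An extra step is needed here because the last log-increment
has no lower bound.
\end{remark}

\begin{remark}[On the related work of Cowan and Katehakis \cite{CK}]
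Cowan and Katehakis showed that almost sure guarantees for sample-mean index
policies need a diverging sublinear bonus and the strong law, and do not need
valid confidence bounds. See also Fan and Glynn \cite{FG}. Our proof of optimism
rests on the same observation. Those papers go on to count suboptimal pulls,
using the convergence of every arm's estimate. We need only a lower bound for
one portfolio on one arm.
\end{remark}

For $K=1$, the results below are due to Waudby-Smith, Sandoval, and Jordan
\cite{WSJ}, and the upper bound on growth goes back to Breiman \cite{Breiman}
and Algoet and Cover \cite{AC}. Degenne and Serr\'e \cite{DS} have recently
determined the optimal rates of testing with adaptively chosen sources for
general nulls, attaining them with different procedures. We know of no earlier
proof of the guarantees for \SPRUCE{} other than the one in \cite{SWJ}.

\section{Multi-Armed Log-Optimality}\label{sec:logopt}

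We recall the optimality criterion, give a deterministic sufficient condition
for growth, and then verify it for \SPRUCE{}.

\begin{definition}[Multi-armed log-optimality {\cite[Definition 3.1]{SWJ}}]
An $e$-process $W$ computed from the observed data is \emph{multi-armed
$\mathcal Q$-log-optimal} if $\liminf_n n^{-1}(\log W_n-\log W'_n)\ge0$ holds
$\Q$-almost surely for every $\Q\in\mathcal Q$ and every $W'\in\cW$.
\end{definition}

\subsection{Hedged portfolios and the last pull}

A log-increment can equal $-\infty$. We avoid this by holding a little cash, a
standard kind of smoothing in portfolio selection (compare \cite{HSSW}). For
$\bet\in\simplex$ and $\eps\in(0,1]$, let
$\bet^\eps=(\bet+\eps\cash)/(1+\eps)\in\simplex$. This portfolio pays
$(\bet^\top\bE_n(a)+\eps)/(1+\eps)$, so
\begin{equation}\label{eq:hedge}
  \max\{\ell_n(a,\bet),\,\log\eps\}-\eps\ \le\ \ell_n(a,\bet^\eps)\ \le\ \log b .
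\end{equation}
In words, hedging makes the log-increments bounded and costs at most $\eps$ per
round.

\begin{proposition}[Wealth from optimism]\label{prop:last}
Let $\rho_n=B(n,n)+R_n+\log n+1$, which is deterministic and $o(n)$. Fix a
sample path, a real number $r$, and an integer $T\ge K$. If
$\max_a\UCB_a(t)\ge r$ for all $t>T$, then
\[
  \log W_n^\CO\ \ge\ rn-K\big(|r|T+\rho_n\big)\qquad\text{for all }n\ge1 .
\]
\end{proposition}

The proof is in Appendix~\ref{proof:last} and uses no probability. It clears the
denominator in \eqref{eq:index} at each arm's last pull, covers that pull with
\eqref{eq:hedge}, and sums over the arms.

\subsection{Log-optimality of \SPRUCE{} via negative drift}

The following is \cite[Theorem 3.7]{SWJ}.

\begin{theorem}[Multi-armed log-optimality of \SPRUCE]\label{thm:main}
Let Assumption~\ref{ass} hold for every $\Q\in\mathcal Q$, let the arms be
chosen by \SPRUCE{}, and let $W$ be $W^\CO$ or $W^\UP$. Then $W$ is multi-armed
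$\mathcal Q$-log-optimal. Moreover, for every $\Q\in\mathcal Q$ and every
$W'\in\cW$, the following hold $\Q$-almost surely:
\begin{enumerate}[(i)]
\item $n^{-1}(\log W_n-\log W_n^\star)\to0$;
\item $n^{-1}\log W_n\to g$, and $\limsup_n n^{-1}\log W'_n\le g$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:main}. It applies the following standard
fact twice, once to show that the index of $a_\Q$ is eventually optimistic and
once to bound the comparators. We prove the fact in Appendix~\ref{proof:drift}.

\begin{lemma}[Sums with negative drift are bounded above]\label{lem:drift}
Let $(Z_n)$ be adapted, with $|Z_n|\le C$ and $\E[Z_n\mid\cH_{n-1}]\le-\eps$ for
constants $C,\eps>0$. Let $(I_n)$ be predictable and $\{0,1\}$-valued. Then
$\sup_n\sum_{i=1}^nI_iZ_i<\infty$ almost surely.
\end{lemma}

\begin{remark}[On the choice of bonus]
Since the proof uses only \eqref{eq:bonus}, Theorem~\ref{thm:main} holds for
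every $\gamma>0$. It also holds for bonuses that do not involve $b$, such as
$B(t,s)=\log t$.
\end{remark}

\section{Bounding the Expected Time to Rejection}\label{sec:time}

For a process $W'$ and a level $\alpha\in(0,1)$, let
$\tau_\alpha(W')=\inf\{n\ge1:W'_n\ge1/\alpha\}$. We begin with the lower bound,
which is \cite[Proposition 4.1]{SWJ}.

\begin{proposition}[No comparator rejects sooner]\label{prop:lower}
For every $W'\in\cW$ and $\alpha\in(0,1)$, we have
$\E[\tau_\alpha(W')]\ge\log(1/\alpha)/g$.
\end{proposition}

The proof, in Appendix~\ref{proof:lower}, is Wald's argument applied to the
hedged increments. The next result, \cite[Theorem 4.2]{SWJ}, says that both
\SPRUCE{} and the oracle attain this bound as $\alpha\to0^+$.

\begin{theorem}[The rejection time at small levels]\label{thm:time}
Let the arms be chosen by \SPRUCE{} and let $W$ be $W^\CO$ or $W^\UP$. Then
\[
  \lim_{\alpha\to0^+}\frac{\E[\tau_\alpha(W)]}{\log(1/\alpha)}
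  =\lim_{\alpha\to0^+}\frac{\E[\tau_\alpha(W^\star)]}{\log(1/\alpha)}
  =\frac1g .
\]
\end{theorem}

The proof is in Appendix~\ref{proof:time}. Proposition~\ref{prop:last} already
bounds $\tau_\alpha(W)$ on each path by an affine function of $T$. What remains
is to choose $T$ with finite mean, which we do next.

\section{A Proof Ingredient for the Rejection Time}\label{sec:ingredient}

The following lemma is the only place where the constants in $B$ matter.

\begin{lemma}[Optimism begins at an integrable time]\label{lem:T}
Let $T=\sup\big(\{K\}\cup\{t>K:\UCB_{a_\Q}(t)<g\}\big)$. Then $\E[T]<\infty$
whenever $\gamma>3/2$, and in particular under \SPRUCE{}.
\end{lemma}

The proof is in Appendix~\ref{proof:T}. As in \cite[Lemma 5.1]{SWJ}, the lower
tail of the optimal payoff $X$ is controlled through $\E[1/X]\le1$. This is a
case of the Kuhn--Tucker conditions for log-optimal portfolios
\cite[Chapter 15]{CT}, and we rederive it. The rest is a one-sided Chernoff
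bound with the usual union bound over sample sizes \cite{ACF}.

\section{Conclusions}

The log-optimality of \SPRUCE{} follows from one pathwise inequality and one
fact about sums with negative drift. The calibration of the bonus enters only
when we ask for the expected rejection time. Our argument never counts the pulls
of a suboptimal arm. Accordingly, we have not reproved the logarithmic
allocation regret or the two-sided concentration inequalities of \cite{SWJ}.
They are of interest in their own right, but neither optimality theorem needs
them.

\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Proposition~\ref*{prop:last}}\label{proof:last}
\begin{proof}
Fix $n$ and an arm $a$, and write $N=N_a(n)$. We claim that
\begin{equation}\label{eq:arm}
  L_a(n)\ \ge\ rN-|r|T-B(n,n)-\log n-1 .
\end{equation}
If $N\le T$, this holds because $L_a(n)\ge0$. Otherwise, let $t\le n$ be the
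last round in which $a$ was pulled. Then $t\ge N>T$, so arm $a$ had the largest
index in round $t$ and $\UCB_a(t)\ge r$. Since $N_a(t-1)=N-1$, this says that
\[
  L_a(t-1)\ \ge\ r(N-1)-B(t,N-1)\ \ge\ rN-|r|T-B(n,n).
\]
Let $\bet$ attain $L_a(t-1)$, and take $\eps=1/n$. Apply \eqref{eq:hedge}, using
the first term of the maximum for the first $N-1$ pulls and the second term for
the last pull. This gives
\[
  L_a(n)\ \ge\sum_{i\le n:\,A_i=a}\ell_i(a,\bet^\eps)
  \ \ge\ L_a(t-1)+\log\eps-N\eps\ \ge\ L_a(t-1)-\log n-1,
\]
which proves \eqref{eq:arm}. Now subtract $R_{N_a(n)}\le R_n$ and sum over the
arms, using $\sum_aN_a(n)=n$.
\end{proof}

\subsection{Proof of Lemma~\ref*{lem:drift}}\label{proof:drift}
\begin{proof}
Let $\theta=\eps/C^2$. The hypotheses force $\eps\le C$, so $|\theta Z_n|\le1$.
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have
$\E[e^{\theta Z_n}\mid\cH_{n-1}]\le1-\theta\eps+\theta^2C^2=1$. As $I_n$ is
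predictable, $S_n=\exp(\theta\sum_{i=1}^nI_iZ_i)$ is a nonnegative
supermartingale with $S_0=1$. Ville's inequality \cite{Ville} gives
$\PP(\sup_nS_n\ge x)\le1/x$ for all $x>0$, so $\sup_nS_n<\infty$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:main}}\label{proof:main}
\begin{proof}
Fix $\eps\in(0,1)$.

\medskip\noindent\textbf{No comparator grows faster than $g$.}
Let $W'\in\cW$, with arms $A'_n$ and portfolios $\bet_n$. Put
\[
  Z_n=\ell_n(A'_n,\bet_n^\eps)-g-\eps .
\]
These variables are bounded by \eqref{eq:hedge}, and their conditional means are
at most $-\eps$ by \eqref{eq:mean}. Also by \eqref{eq:hedge},
$\log W'_n\le n(g+2\eps)+\sum_{i=1}^nZ_i$. Lemma~\ref{lem:drift} with $I_n=1$
gives
\begin{equation}\label{eq:upper}
  \limsup_n n^{-1}\log W'_n\le g+2\eps\quad\text{almost surely.}
\end{equation}

\medskip\noindent\textbf{\SPRUCE{} grows at least as fast as $g$.}
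Now put $r=g-2\eps$ and
\[
  Z_n=r-\ell_n(a_\Q,\bet_\Q^\eps),\qquad I_n=\mathbf 1\{A_n=a_\Q\}.
\]
By \eqref{eq:hedge}, the $Z_n$ are bounded and their conditional means are at
most $r-(g-\eps)=-\eps$. Lemma~\ref{lem:drift} gives an almost surely finite $M$
such that
\[
  L_{a_\Q}(n)\ \ge\ \sum_{i=1}^nI_i\,\ell_i(a_\Q,\bet_\Q^\eps)
  \ \ge\ rN_{a_\Q}(n)-M\qquad\text{for all }n.
\]
By \eqref{eq:bonus}, there is an almost surely finite $T\ge K$ such that
$B(t,s)\ge M$ for all $t>T$ and $s\ge1$. Then \eqref{eq:index} shows that
$\UCB_{a_\Q}(t)\ge r$ for all $t>T$, and Proposition~\ref{prop:last} gives
\begin{equation}\label{eq:lower}
  \liminf_n n^{-1}\log W^\CO_n\ge g-2\eps\quad\text{almost surely.}
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Let $\eps\to0$ along a sequence. By \eqref{eq:sandwich}, $W\ge W^\CO$ and
$W\in\cW$, so \eqref{eq:upper} and \eqref{eq:lower} prove (ii). Subtracting the
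two statements in (ii) gives multi-armed log-optimality. Finally, the i.i.d.\
variables $\ell_n(a_\Q,\bet_\Q)$ are bounded above and have finite mean $g$, so
they are integrable. The strong law gives $n^{-1}\log W_n^\star\to g$ almost
surely, and (i) follows from (ii).
\end{proof}

\subsection{Proof of Proposition~\ref*{prop:lower}}\label{proof:lower}
\begin{proof}
Write $\tau=\tau_\alpha(W')$. We may assume that $\E[\tau]<\infty$. Let $A'_n$
and $\bet_n$ be as in Definition~\ref{def:class}, and put
$Z_n=\ell_n(A'_n,\bet_n^\eps)+\eps$ for $\eps\in(0,1)$. By \eqref{eq:hedge}, the
$Z_n$ are bounded and $\sum_{n\le\tau}Z_n\ge\log W'_\tau\ge\log(1/\alpha)$.
Since $\{\tau\ge n\}\in\cH_{n-1}$, Fubini's theorem and \eqref{eq:mean} give
\[
  \log(1/\alpha)\le\sum_{n\ge1}
  \E\big[\mathbf 1\{\tau\ge n\}\,\E[Z_n\mid\cH_{n-1}]\big]\le(g+\eps)\,\E[\tau].
\]
Let $\eps\to0$. If $g>0$, this proves the claim. If $g=0$, it is a
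contradiction, so $\E[\tau]=\infty$ as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:time}}\label{proof:time}
\begin{proof}
Both $W$ and $W^\star$ lie in $\cW$. By Proposition~\ref{prop:lower}, it
suffices to assume $g>0$ and show that each limit superior is at most $1/g$.

For $\tau=\tau_\alpha(W^\star)$, Wald's identity at the bounded time
$\tau\wedge n$ gives
\[
  g\,\E[\tau\wedge n]=\E[\log W^\star_{\tau\wedge n}]\le\log(1/\alpha)+\log b .
\]
Letting $n\to\infty$ settles the oracle's case.

For \SPRUCE{}, fix $\eps\in(0,g)$. Since $\rho_n=o(n)$, there is a constant
$C_\eps\ge0$ with $K\rho_n\le\eps n+C_\eps$ for all $n$. Apply
Proposition~\ref{prop:last} with $r=g$ and the time $T$ of Lemma~\ref{lem:T}.
Together with \eqref{eq:sandwich}, it gives
$\log W_n\ge(g-\eps)n-KgT-C_\eps$ for all $n$, almost surely. Hence
\[
  \tau_\alpha(W)\ \le\ 1+\frac{\log(1/\alpha)+KgT+C_\eps}{g-\eps}.
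\]
Here $T$ is integrable, and neither $T$ nor $C_\eps$ depends on $\alpha$. Take
expectations, divide by $\log(1/\alpha)$, and let $\alpha\to0^+$ and then
$\eps\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref*{lem:T}}\label{proof:T}
\begin{proof}
Let $X=\bet_\Q^\top\bE_1(a_\Q)$. Since $\E[\log X]=g$ is finite, $0<X\le b$
almost surely. The portfolio $\bet_\Q^\eps$ is no better than $\bet_\Q$, so
$\E[\log(1+\eps/X)]\le\log(1+\eps)\le\eps$. Divide by $\eps$ and let $\eps\to0$.
Fatou's lemma gives $\E[1/X]\le1$, and therefore
$\E[e^{|\log X|}]\le\E[X+1/X]\le b+1$.

For $\theta\in(0,1]$ and real $y$, the exponential series gives
$e^{-\theta y}\le1-\theta y+\theta^2(e^{|y|}-1)$. Thus
\[
  \E[e^{-\theta\log X}]\ \le\ 1-\theta g+b\theta^2\ \le\ e^{-\theta g+b\theta^2}.
\]
Write $N(n)=N_{a_\Q}(n)$ and
$D_n=\sum_{i\le n:\,A_i=a_\Q}\big(g-\ell_i(a_\Q,\bet_\Q)\big)$. The last display
shows that $\exp(\theta D_n-b\theta^2N(n))$ is a supermartingale started at $1$.
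By Markov's inequality, for all $n,s\ge1$ and $x>0$,
\begin{equation}\label{eq:chernoff}
  \PP\big(N(n)=s,\ D_n\ge bs\theta+x/\theta\big)\le e^{-x}.
\end{equation}

Fix $t>K$ and $1\le s<t$. Take $x=2\gamma\log(\zeta t+1)$ and
$\theta=\min\{1,\sqrt{x/(bs)}\}$, so that
\[
  bs\theta+x/\theta\ \le\ 2\sqrt{bsx}+x\ \le\ B(t,s).
\]
If $N(t-1)=s$ and $\UCB_{a_\Q}(t)<g$, then
$D_{t-1}\ge sg-L_{a_\Q}(t-1)>B(t,s)$. Summing \eqref{eq:chernoff} over $s$, with
$n=t-1$, gives $\PP(\UCB_{a_\Q}(t)<g)\le t(\zeta t+1)^{-2\gamma}$. Hence, for
$\gamma>3/2$,
\[
  \E[T]\ \le\ K+\sum_{t>K}t\,\PP\big(\UCB_{a_\Q}(t)<g\big)
  \ \le\ K+\zeta^{-2\gamma}\sum_{t>K}t^{2-2\gamma}\ <\ \infty .\qedhere
\]
\end{proof}

\end{document}
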